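\documentclass[runningheads,a4paper,12pt]{llncs}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,paralist}
\usepackage[linesnumbered,noend]{algorithm2e}
\renewcommand{\paragraph}[1]{\smallskip\noindent\emph{#1}}
\newcommand{\targets}{\mathfrak{T}}

\begin{document}
\title{Simpler Algorithms for Real Linear Systems\\ and Markov Chains with Small Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Simpler Algorithms for Real Linear Systems and MCs with Small Treewidth}
\institute{}
\maketitle

\begin{abstract}
The quantitative analysis of Markov Chains (MCs) and Markov Decision Processes (MDPs) rests on solving linear equations. The main theorem of Asadi, Chatterjee, Goharshady, Mohammadi and Pavlogiannis (2020) states that a system of $m$ linear equations in $n$ real unknowns can be solved in $O((n+m)\cdot t^2)$ time, if a tree decomposition of width $t$ of its primal graph is given and arithmetic is exact and has unit cost.

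We give a short, self-contained proof of this theorem from classical ingredients. We add up the squares of the equations and then complete the square, one unknown at a time. Since the sum is nonnegative, a zero pivot means that the unknown has disappeared. So there is no pivot search, orthogonalization or rank computation, even for singular and inconsistent systems. In the same model, we derive the $O(n\cdot t^2)$ bounds for hitting probabilities, discounted sums and mean payoffs from a single lemma, for MCs with $n$ states and a given decomposition of width $t$.
\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Markov Chains and Quantitative Analysis.}
An MC describes a system that moves at random between finitely many states. One typically asks how likely it is to reach a target, how much discounted reward it collects, and how much it earns per step in the long run. Each question leads to linear equations. An MDP also lets a controller make choices, and strategy iteration analyzes it through a sequence of MCs~\cite{puterman}.

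\paragraph{Treewidth.}
A graph has small treewidth if it can be assembled from small overlapping pieces arranged in a tree. Control flow graphs of structured programs are an example~\cite{thorup}. With this application in mind, Asadi et al.~\cite{asadi} gave $O(n\cdot t^2)$ algorithms for the three questions on MCs with $n$ states and treewidth $t$. Their main theorem~\cite[Theorem~3]{asadi} is a bound of $O((n+m)\cdot t^2)$ for any real system of $m$ equations in $n$ unknowns, given a decomposition of width $t$ of its primal graph. This graph joins two unknowns whenever they occur in a common equation.

\paragraph{Elimination Algorithms.}
A tree decomposition yields an order in which each unknown, when its turn comes, interacts with at most $t$ others. The difficulty is that it may still occur in very many \emph{equations}, and substituting into all of them is too slow. In~\cite{asadi}, redundant equations are therefore discarded by running the Gram-Schmidt process before every substitution. Each run costs $O(t^2)$ per equation. However, up to $t$ equations survive a step and are processed again later, so adding up these costs gives $O(m\cdot t^2+n\cdot t^3)$. Reaching the stated bound by this route takes a further argument.

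\paragraph{Our Contributions.}
We reprove the bounds of~\cite{asadi}. As in that work, the decomposition is part of the input and exact arithmetic has unit cost.
\begin{compactenum}
\item \emph{Linear Systems.} We avoid the difficulty above by replacing all the equations with one polynomial, the sum of their squares. However many equations contain an unknown, they merge into at most $t+2$ coefficients when it is eliminated. Completing the square $n$ times takes $O((n+m)\cdot t^2)$ time in total and gives an identity that displays the whole solution set (Theorem~\ref{thm:system}). The proof consists of Lemmas~\ref{lem:order} and~\ref{lem:square} and a count of terms.
\item \emph{Markov Chains.} We obtain all three objectives in $O(n\cdot t^2)$ time from one lemma on plain Gaussian elimination (Theorems~\ref{thm:hit} and~\ref{thm:mp}). It replaces the separate graph transformations of~\cite{asadi}, and no limiting distribution is computed. For MDPs, $\kappa$ rounds of strategy iteration then take $O(\kappa\cdot n\cdot t^2)$ time.
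\end{compactenum}

\paragraph{Closest Related Works.}
Radhakrishnan, Hunt and Stearns~\cite{rhs} solve square systems of treewidth $t$ in $O(n\cdot t^2)$ time, provided that no accidental cancellation occurs (see the discussion in~\cite{fomin}). Fomin et al.~\cite{fomin} need no such assumption and take $O((n+m)\cdot t^3)$ time. F\"urer, Hoppen and Trevisan~\cite{fht} achieve $O((n+m)\cdot t^2)$ through a row echelon form. Solomonik~\cite{solomonik} lowers the dependence on $t$ further, using saddle-point factorizations and fast matrix multiplication. The last three results hold over every field and need only a decomposition of the bipartite row-column graph. They are more general than the theorem of~\cite{asadi}, and we do not reprove them. Their algorithms must search for nonzero pivots while keeping the matrix sparse, a task that does not arise in our proof.

None of our ingredients is new. Completing squares is Lagrange's reduction of quadratic forms, and in matrix terms our algorithm is the $LDL^{T}$ (Cholesky) factorization of the normal equations of least squares. Passing to the normal equations in order to avoid pivoting is a suggestion of Sch\"onhage reported by Bunch and Hopcroft~\cite{bunch}; see also~\cite{solomonik}. Their sparsity pattern is a standard tool in sparse least squares~\cite{george}, and they have been combined with nested dissection in~\cite{mucha,alon}. Elimination orders go back to~\cite{rose,bertele}, and our lists of terms are the buckets of~\cite{dechter}. Our contribution is the observation that these tools suffice for the full theorem of~\cite{asadi}, with no assumption on shape, rank or consistency. We are not aware of an earlier proof of that theorem along these lines.

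\section{Preliminaries}\label{sec:prelim}

\subsection{Linear Systems and Markov Chains}

\paragraph{Linear Systems and Primal Graphs.}
A \emph{system} $S$ consists of equations $e_1=0,\dots,e_m=0$, where each $e_k$ is an affine function of the real unknowns $x_1,\dots,x_n$, given as a list of its nonzero coefficients. Its \emph{primal graph} has vertices $1,\dots,n$, and distinct $i,j$ are adjacent if $x_i$ and $x_j$ both occur in some $e_k$.

\paragraph{Markov Chains.}
An MC is a directed graph $(V,E)$ on $n$ vertices with a stochastic matrix $P$ such that $P_{uv}>0$ only if $(u,v)\in E$. It is given as a list of edges with their probabilities, and we discard edges of probability zero. A random walk moves from $u$ to $v$ with probability $P_{uv}$. A \emph{Bottom Strongly Connected Component} (BSCC) is a strongly connected component that no edge leaves. Every vertex can reach a BSCC, and the BSCCs can be listed in $O(n+|E|)$ time~\cite{tarjan}.

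\paragraph{Objectives.}
The \emph{hitting probability} of $\targets\subseteq V$ from $u$ is the probability that the walk started at $u$ ever visits $\targets$. Given rewards $R\colon E\to\mathbb{R}$, let $r_u=\sum_{(u,v)\in E}P_{uv}\cdot R(u,v)$. The expected reward in step $j=0,1,\dots$ of the walk from $u$ is then $(P^jr)_u$. The vectors of \emph{expected discounted sums}, for a factor $\lambda\in(0,1)$, and of \emph{expected mean payoffs} are
\[
d=\sum_{j\ge0}\lambda^jP^jr
\qquad\text{and}\qquad
g=\lim_{k\to\infty}\frac1k\sum_{j=0}^{k-1}P^jr .
\]
The limit exists for every finite MC~\cite[Appendix~A]{puterman}.

\subsection{Tree Decompositions and the Cost Model}

\paragraph{Tree Decompositions.}
A \emph{tree decomposition} of a graph is a tree whose nodes carry sets of vertices, called \emph{bags}, such that (i)~the endpoints of each edge lie in a common bag, and (ii)~the bags containing any given vertex form a nonempty connected subtree. It has \emph{width} $t$ if its largest bag has $t+1$ elements. We call two vertices, possibly equal, \emph{close} if some bag contains both.

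\paragraph{Cost Model.}
Arithmetic operations and comparisons are exact and take unit time. We make no claims about bit complexity or rounding errors. We use the usual conventions that $t\ge1$ and that the decomposition has $O(n)$ bags. A larger decomposition only adds the time needed to read it once.

\section{Algorithms for Linear Systems and MCs with Small Treewidth}\label{sec:algo}

Section~\ref{sec:order} extracts an order from the decomposition, after which the tree is no longer needed. Section~\ref{sec:system} proves the main theorem. Sections~\ref{sec:hit} and~\ref{sec:mp} apply the same order to MCs.

\subsection{Ordering the Vertices}\label{sec:order}

\begin{lemma}\label{lem:order}
Given a tree decomposition, one can number the vertices $1,\dots,n$ and choose bags $B_1,\dots,B_n$, in time linear in its size, so that $j\in B_i$ whenever $i\le j$ are close.
\end{lemma}
\begin{proof}
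Root the tree anywhere and let $B_v$ be the highest bag containing $v$. Number the vertices by non-increasing depth of $B_v$. One breadth-first search does both. Suppose that $i\le j$ lie in a bag $B$. By~(ii), both $B_i$ and $B_j$ are on the path from $B$ to the root. Since $B_i$ is at least as deep as $B_j$, it lies between $B$ and $B_j$. These two bags contain $j$, so $B_i$ does too. \qed
\end{proof}

We use this numbering from now on. Every edge has its later endpoint in the chosen bag of its earlier one, so there are $O(n\cdot t)$ edges.

\subsection{Solving Systems of Equations by Completing Squares}\label{sec:system}

Consider a system $S$ and a decomposition of width $t$ of its primal graph. The solutions of $S$ are exactly the zeros of
\[
f_1=e_1^2+\dots+e_m^2 .
\]
Call a polynomial \emph{local} if it has degree at most two and $i,j$ are close for each of its monomials $x_ix_j$. Two unknowns of the same equation are adjacent in the primal graph, so $f_1$ is local. It is also \emph{nonnegative}, i.e.\ it takes no negative value. Completing a square preserves both properties.

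\begin{lemma}\label{lem:square}
Every nonnegative local polynomial $f_i$ in $x_i,\dots,x_n$ can be written as
\[
f_i=\alpha_i\cdot(x_i-\ell_i)^2+f_{i+1},
\]
where $\alpha_i\ge0$ is a constant, $\ell_i$ is an affine function of the $x_j$ with $j\in B_i$ and $j>i$, and $f_{i+1}$ is a nonnegative local polynomial in $x_{i+1},\dots,x_n$.
\end{lemma}
\begin{proof}
Write $f_i=\alpha_ix_i^2+p\,x_i+q$, where $p$ and $q$ do not contain $x_i$. Then $p$ is affine, and by Lemma~\ref{lem:order} its unknowns belong to $B_i$. Nonnegativity gives $\alpha_i\ge0$. If $\alpha_i>0$, let $\ell_i=-p/(2\alpha_i)$. If $\alpha_i=0$, then $p=0$, because at a point where $p\neq0$ we could choose $x_i$ to make $p\,x_i+q$ negative. In that case let $\ell_i=0$. Either way, the identity holds with
\[
f_{i+1}=q-\alpha_i\ell_i^2 .
\]
This polynomial is local because the unknowns of $\ell_i$ share the bag $B_i$. It is nonnegative because it is the value of $f_i$ at $x_i=\ell_i$. \qed
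\end{proof}

\paragraph{Reading off the Solutions.}
Applying Lemma~\ref{lem:square} for $i=1,\dots,n$ gives
\begin{equation}\label{eq:sos}
\sum_{k=1}^m e_k^2\;=\;\sum_{i=1}^n\alpha_i\cdot(x_i-\ell_i)^2+f_{n+1},
\end{equation}
where $f_{n+1}$ is a nonnegative constant. If $f_{n+1}>0$, then $S$ has no solution. Otherwise, $x$ is a solution if and only if $x_i=\ell_i$ for every $i$ with $\alpha_i>0$. Each $\ell_i$ depends only on later unknowns. So we obtain all solutions by going through $i=n,\dots,1$, setting $x_i=\ell_i$ if $\alpha_i>0$ and choosing $x_i$ freely if $\alpha_i=0$. In particular, the solution is unique exactly when every $\alpha_i$ is positive. Algorithm~\ref{algo:system} lists the steps.

\begin{algorithm}[t]
\DontPrintSemicolon
Number the unknowns as in Lemma~\ref{lem:order}\;
$f\leftarrow e_1^2+\dots+e_m^2$\;
\For{$i=1,\dots,n$}{
  Split $f$ as $\alpha_ix_i^2+p\,x_i+q$\;
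  $\ell_i\leftarrow -p/(2\alpha_i)$ if $\alpha_i\neq0$, and $0$ otherwise\;
  $f\leftarrow q-\alpha_i\ell_i^2$\;
}
\If{$f\neq0$}{\Return ``no solution''\;}
\For{$i=n,\dots,1$}{$x_i\leftarrow\ell_i(x_{i+1},\dots,x_n)$\;}
\Return the solution $x$ and the free indices $\{i:\alpha_i=0\}$\;
\vspace{2mm}
\caption{Solving a real linear system by completing squares.}
\label{algo:system}
\end{algorithm}

\paragraph{Runtime.}
By Lemma~\ref{lem:order}, an equation whose first unknown is $x_i$ has all its unknowns in $B_i$. So each of the $m+n$ squares $e_k^2$ and $\ell_i^2$ expands into $O(t^2)$ terms, all of them local. We append each new term to a list kept for its first unknown, without merging like terms, and we add constants to a running total. At step $i$, the list of $x_i$ sums to $\alpha_ix_i^2+p\,x_i$. The later lists and the constant make up $q$ and need not be read. We find $\alpha_i$ and $p$ by adding up the list of $x_i$ in a reusable array, indexed by the other factor of each term. This factor is $1$ or an $x_j$ with $j\in B_i$, so at most $t+2$ cells have to be cleared and read. Each of the $O((n+m)\cdot t^2)$ terms is thus written once and read once. The final loop takes $O(n\cdot t)$ time. This completes the proof of the main theorem.

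\begin{theorem}\label{thm:system}
Let $S$ be a system of $m$ linear equations in $n$ real unknowns, given with a tree decomposition of width $t$ of its primal graph. In $O((n+m)\cdot t^2)$ time, with unit-cost arithmetic, Algorithm~\ref{algo:system} determines whether $S$ has no solution, exactly one, or infinitely many. If $S$ is solvable, it also finds a solution and a triangular parametrization of all solutions.
\end{theorem}

\begin{example}
Take the equations $x_1-x_2=1$, $x_2-x_3=1$, $x_3-x_4=1$ and $x_1-x_4=b$, for a constant $b$. The primal graph is a cycle, with bags $\{1,2,4\}$ and $\{2,3,4\}$. The right-hand side of~\eqref{eq:sos} is
\[
2\Bigl(x_1-\tfrac{x_2+x_4+b+1}{2}\Bigr)^2
+\tfrac32\Bigl(x_2-\tfrac{2x_3+x_4+b+1}{3}\Bigr)^2
+\tfrac43\Bigl(x_3-x_4-\tfrac{b+1}{4}\Bigr)^2
+\tfrac{(b-3)^2}{4}.
\]
So the system is solvable only for $b=3$. Then $x_4$ is free, since $\alpha_4=0$, and the solutions are $(x_4+3,\,x_4+2,\,x_4+1,\,x_4)$.
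\end{example}

\subsection{Computing Hitting Probabilities and Expected Discounted Sums}\label{sec:hit}

Now consider an MC with a decomposition of width $t$ of $(V,E)$. Theorem~\ref{thm:system} does not apply directly, because the equation of a vertex makes all its successors adjacent in the primal graph.\footnote{For a star with edges in both directions, the treewidth is $1$ and the primal graph is complete. The same is true of the equations for the limiting distribution, to which~\cite[Section~3.5]{asadi} applies the theorem on linear systems. Our proof does not use those equations.} But here there is one equation per unknown and no pivot vanishes, so ordinary elimination suffices, as in~\cite{rhs}.

\begin{lemma}\label{lem:mc}
Let $0\le Q\le P$ entrywise, and suppose that $Q^k\to0$. For every $c\in\mathbb{R}^n$, the system $x=c+Qx$ has a unique solution, which can be computed in $O(n\cdot t^2)$ time.
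\end{lemma}
\begin{proof}
Write the system as $Mx=c$ with $M=I-Q$. For $i=1,\dots,n$, subtract $M_{ji}/M_{ii}$ times equation $i$ from every equation $j>i$ with $M_{ji}\ne0$. These operations preserve the leading principal minors. So the product of the first $i$ pivots is $\det(I-Q_i)$, where $Q_i$ is the leading $i\times i$ block of $Q$. The entries of $Q_i^k$ lie between $0$ and the corresponding entries of $Q^k$. Hence $Q_i^k\to0$, and $1$ is not an eigenvalue of $Q_i$. Therefore no pivot vanishes, and back substitution gives the unique solution.

Initially, $M_{jk}\neq0$ only if $j$ and $k$ are close. If this holds before step $i$, then by Lemma~\ref{lem:order} the step changes only entries with $j,k\in B_i$, so it still holds afterwards. Each step thus makes $O(t^2)$ updates. As before, we append the initial value of $M_{jk}$ and its updates to a list kept for $\min(j,k)$, and add up list $i$ at step $i$ to obtain the pivot row and column. Each final row has at most $t+1$ nonzero entries, so back substitution takes $O(n\cdot t)$ time. \qed
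\end{proof}

\paragraph{Discounted Sums.}
We have $d=r+\lambda Pd$, so Lemma~\ref{lem:mc} applies with $Q=\lambda P$.

\paragraph{Stopped Walks.}
Let $Z\subseteq V$ be a set that every vertex can reach, and let $Q$ be $P$ with the rows of $Z$ set to zero. Row $u$ of $Q^k$ sums to the probability that the first $k$ vertices of the walk from $u$ avoid $Z$. For $k=n$ all these sums are less than $1$, so $Q^k\to0$. By Lemma~\ref{lem:mc}, we can compute in $O(n\cdot t^2)$ time the unique solution $x=\sum_{k\ge0}Q^kc$ of
\begin{equation}\label{eq:stop}
x_u=c_u\quad(u\in Z),\qquad\qquad x_u=c_u+(Px)_u\quad(u\notin Z).
\end{equation}

\paragraph{Hitting Probabilities.}
Let $Z$ consist of $\targets$ and the vertices that cannot reach $\targets$, which one backward search finds. Every vertex can reach $Z$. By conditioning on the first step, the hitting probabilities satisfy~\eqref{eq:stop} with $c=1$ on $\targets$ and $c=0$ elsewhere. This settles the first two objectives.

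\begin{theorem}\label{thm:hit}
For an MC with $n$ vertices and a given tree decomposition of width $t$, the hitting probabilities of a target set and the expected discounted sums can be computed for all starting vertices in $O(n\cdot t^2)$ time, with unit-cost arithmetic.
\end{theorem}

\subsection{Computing Expected Mean Payoffs}\label{sec:mp}

Let $Z$ contain exactly one vertex of each BSCC, and no other vertices. Every vertex can reach $Z$. We compute $g$ by solving~\eqref{eq:stop} three times.

\paragraph{Vertices in BSCCs.}
The first two calls compute the vectors $\rho$ and $\tau$ that vanish on $Z$ and satisfy
\[
\rho_u=r_u+(P\rho)_u,\qquad \tau_u=1+(P\tau)_u\qquad(u\notin Z).
\]
They are the expected reward and the expected time until $Z$ is reached, and in particular $\tau\ge0$. For $z\in Z$, let
\[
\gamma_z=\frac{r_z+(P\rho)_z}{1+(P\tau)_z}.
\]
The classical renewal-reward formula says that $g=\gamma_z$ throughout the BSCC $D$ of $z$. To verify it, let $h=\rho-\gamma_z\tau$. Then $r_u=\gamma_z+h_u-(Ph)_u$ for all $u\in D$. For $u\ne z$ this follows from the equations for $\rho$ and $\tau$, and for $u=z$ from the definition of $\gamma_z$. Since no edge leaves $D$, we may apply $P^j$ and sum over $j$, which gives
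\[
\frac1k\sum_{j=0}^{k-1}(P^jr)_u=\gamma_z+\frac{h_u-(P^kh)_u}{k}\;\longrightarrow\;\gamma_z\qquad(u\in D).
\]

\paragraph{Other Vertices.}
Multiplying $\frac1k\sum_{j<k}P^jr$ by $P$ changes it by $(P^kr-r)/k$, which tends to zero. Hence $g=Pg$. So $g$ satisfies~\eqref{eq:stop} with $c_z=\gamma_z$ on $Z$ and $c=0$ elsewhere, and a third call computes it. This proves our last theorem.

\begin{theorem}\label{thm:mp}
For an MC with $n$ vertices and a given tree decomposition of width $t$, the expected mean payoffs can be computed for all starting vertices in $O(n\cdot t^2)$ time, with unit-cost arithmetic.
\end{theorem}

\paragraph{Remark on MDPs.}
A round of strategy iteration fixes one outgoing edge at each controlled vertex, evaluates the resulting MC, and scans the $O(n\cdot t)$ edges for improvements. A decomposition of the MDP is also a decomposition of this MC, so Theorems~\ref{thm:hit} and~\ref{thm:mp} apply.

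For mean payoff, the evaluation also needs the \emph{bias}, which is the solution of $h=r-g+Ph$ whose long-run average $\bar h=\lim_k\frac1k\sum_{j<k}P^jh$ is zero~\cite{puterman}. To compute it, let $h$ solve~\eqref{eq:stop} with $c=0$ on $Z$ and $c=r-g$ elsewhere. On the BSCC of $z$, uniqueness within that BSCC gives $h=\rho-\gamma_z\tau$, so $h=r-g+Ph$ holds on $Z$ as well. Since $P\bar h=\bar h$, the bias is $h-\bar h$, and the algorithm above computes $\bar h$ when run with $h$ in place of $r$. For each of the three objectives, $\kappa$ rounds therefore take $O(\kappa\cdot n\cdot t^2)$ time.

\end{document}
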